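# A Short Convergence Proof for Dual Space Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maddison, Paulin, Teh, and Doucet [9] proved that gradient descent with dual space preconditioning never leaves the interior of the domain of a Legendre objective, and that it converges at a sublinear or linear rate under relative conditions in the dual space. We give a shorter proof of the full theorem. The relative conditions amount to a two-sided estimate on one concave function. Taking a supremum in this estimate shows that the next iterate is feasible, and evaluating it at the next gradient gives the descent inequality. The argument needs no subproblem, three-point lemma, continuation in the step size, or compactness of level sets. It also keeps the iterates at an explicit distance from the boundary.

## 1 Introduction

### 1.1 Setup and method

Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be a Legendre convex function (Definition 2.1), and consider the problem
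$$\min_{x\in\operatorname{dom} f} f(x).$$
Maddison et al. [9] proposed the following method for it.

> **Dual preconditioned gradient descent.** Choose a Legendre function $k$ minimized at $0$, a constant $L>0$, and $x_0\in\operatorname{int}(\operatorname{dom} f)$. Iterate
> $$x_{i+1}=x_i-\frac1L\nabla k(\nabla f(x_i)).\tag{1}$$

Their main result [9, Theorem 3.2] bounds $k(\nabla f(x_i))$ when $k$ is smooth, and possibly strongly convex, relative to the conjugate $f^*$. The central difficulty is feasibility. The step (1) contains no projection, and the usual descent argument uses $\nabla f(x_{i+1})$, which exists only if $x_{i+1}\in\operatorname{int}(\operatorname{dom} f)$.

We avoid this difficulty by working with
$$\psi(q)=k(q)+L\big(\langle x_{i+1},q\rangle-f^*(q)\big),$$
which is defined wherever $x_{i+1}$ lands. The step (1) and relative smoothness say that $\psi$ is maximized at $\nabla f(x_i)$. The supremum over $q$ of the term in parentheses is $f(x_{i+1})$. So an upper bound on $\psi$ gives an upper bound on $f$, both at $x_{i+1}$ and nearby, and feasibility follows.

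Section 2 collects the background, Section 3 proves the theorem, and Section 4 gives an example.

### 1.2 Related literature

Relative conditions were studied by Bauschke, Bolte, and Teboulle [2] and by Lu, Freund, and Nesterov [8]. The one-step inequality (4) and the rate it implies are those of [8, Theorem 3.1], moved to the dual space; see also [3, Theorem 10.9]. Our passage from (4) to the rate is the standard one. Ghane, Akhtiamov, and Hassibi [5, Proposition 1] refine (4) to an identity for functions that are finite everywhere.

We know of two earlier routes to feasibility.

- The proof in [9] identifies every shorter feasible step with the solution of a Bregman subproblem and applies a three-point lemma to it. It then lengthens the step until it meets the boundary, and obtains a contradiction from a lemma on the radial unboundedness of $k$. The revised version [10] weakens the assumptions on $f$ and still uses radial unboundedness.
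- One can instead adapt the well-posedness argument of [2, Lemma 2]. One shows that the subproblem is coercive, that its minimum is attained, and that the minimizer is interior. The three-point argument of [8] then follows as a separate step.

Here the single display (6) replaces either route, and it comes from the same estimate as the descent inequality.

That display is a form of the anisotropic descent inequality of Laude, Themelis, and Patrinos [7] and Laude and Patrinos [6, Proposition 4.1]; see also [12, Proposition A.4]. This is the work closest to ours. In [6, 7] the function $k^*$, and hence $f$, is finite everywhere, so feasibility is not at issue. Our contribution is to derive the inequality before the step is known to be feasible, with no restriction on the domains, and to use it as the proof of feasibility.

Two other ideas are borrowed. Reading (1) as a linearization of the convex function $Lf^*-k$ is the difference-of-convex view of Bregman methods; see Faust, Fawzi, and Saunderson [4]. The use of the conjugate near $0$ to control growth and minimizing sequences is classical [1, 11].

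## 2 Convex analysis

### 2.1 Conjugates and Legendre functions

The conjugate of a closed proper convex function $h$ is $h^*(q)=\sup_x\{\langle x,q\rangle-h(x)\}$.

**Definition 2.1.** A closed proper convex function $h$ is *Legendre* if $\operatorname{int}(\operatorname{dom} h)$ is nonempty, $h$ is differentiable and strictly convex there, and $\|\nabla h\|\to\infty$ along every sequence of interior points converging to a boundary point of $\operatorname{dom} h$.

We quote two textbook facts about a Legendre function $h$.

**(F1)** [11, Theorem 26.5] The conjugate $h^*$ is Legendre, and $\nabla h$ is a homeomorphism from $\operatorname{int}(\operatorname{dom} h)$ onto $\operatorname{int}(\operatorname{dom} h^*)$ with inverse $\nabla h^*$.

**(F2)** [11, Theorem 12.2 and Corollary 12.2.2] For every $z\in\mathbb R^d$,
$$h(z)=\sup\{\langle z,q\rangle-h^*(q):q\in\operatorname{int}(\operatorname{dom} h^*)\}.$$

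The first is needed even to state the theorem. The second is the formula $h=h^{**}$, with the supremum restricted to the interior. The next fact is also standard, and we include its proof.

**Lemma 2.1.** *If a Legendre function $h$ is minimized at $m$, then $0\in\operatorname{int}(\operatorname{dom} h^*)$ and $\nabla h^*(0)=m$.*

*Proof.* It suffices to show that $m\in\operatorname{int}(\operatorname{dom} h)$, since then $\nabla h(m)=0$ and (F1) applies. For this we may translate so that $m=0$. Fix $a\in\operatorname{int}(\operatorname{dom} h)$. For $0<t\le1$ the point $ta$ is interior. For all $v$ in a fixed small ball about $0$, convexity and $h(ta)\ge h(0)$ give
$$\langle\nabla h(ta),v\rangle\le\frac{h(ta+tv)-h(ta)}{t}\le h(a+v)-h(0)<\infty.$$
Thus $\nabla h(ta)$ stays bounded as $t\downarrow0$, so $0$ is not a boundary point. ∎

### 2.2 Relative smoothness and strong convexity

The Bregman divergence of $h$ is $D_h(q,p)=h(q)-h(p)-\langle\nabla h(p),q-p\rangle\ge0$. From now on we abbreviate
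$$X=\operatorname{int}(\operatorname{dom} f),\qquad Q=\operatorname{int}(\operatorname{dom} f^*),\qquad D=D_{f^*}.$$
If $x\in X$ and $p=\nabla f(x)$, then $\nabla f^*(p)=x$ and $f^*(p)=\langle x,p\rangle-f(x)$. Hence
$$D(q,\nabla f(x))=f(x)+f^*(q)-\langle x,q\rangle.\tag{2}$$

**Definition 2.2** ([2, 8]). Let $L>0$ and $\mu\ge0$. The function $k$ is *$\mu$-strongly convex and $L$-smooth relative to $f^*$ on $Q$* if $Q\subseteq\operatorname{int}(\operatorname{dom} k)$ and
$$\mu D(q,p)\le D_k(q,p)\le L\,D(q,p)\qquad\text{for all }p,q\in Q.\tag{3}$$

Since $D(q,p)>0$ for $q\ne p$, condition (3) forces $\mu\le L$.

## 3 Analysis of the scheme

Throughout this section, $f$ and $k$ are Legendre, $k$ is minimized at $0$, and $k$ is $\mu$-strongly convex and $L$-smooth relative to $f^*$ on $Q$. These are exactly the hypotheses of [9]. We begin with a single step.

**Lemma 3.1 (Descent lemma).** *Let $x\in X$, $p=\nabla f(x)$, and $x^+=x-\frac1L\nabla k(p)$. Then $x^+\in X$, and $p^+=\nabla f(x^+)$ satisfies*
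$$k(p^+)-k(q)\le(L-\mu)D(q,p)-L\,D(q,p^+)\qquad\text{for all }q\in Q.\tag{4}$$
*In particular, taking $q=p$ gives $k(p^+)\le k(p)$.*

*Proof.* For $q\in Q$, put $\psi(q)=k(q)+L(\langle x^+,q\rangle-f^*(q))$. Then $\nabla\psi(p)=\nabla k(p)+L(x^+-x)=0$, so $\psi(p)-\psi(q)=L\,D(q,p)-D_k(q,p)$. Thus (3) says
$$\psi(q)\le\psi(p)\le\psi(q)+(L-\mu)D(q,p)\qquad\text{for all }q\in Q.\tag{5}$$
By (F2) and the left half of (5), every $u\in\mathbb R^d$ satisfies
$$Lf\Big(x^++\frac uL\Big)=\sup_{q\in Q}\big\{\psi(q)+\langle u,q\rangle-k(q)\big\}\le\psi(p)+k^*(u).\tag{6}$$
By Lemma 2.1, $k^*$ is finite near $0$. So $f$ is finite near $x^+$, that is, $x^+\in X$.

Now $p^+\in Q$, and (2) gives $\psi(q)=Lf(x^+)+k(q)-L\,D(q,p^+)$. By (5),
$$\psi(p^+)\le\psi(p)\le\psi(q)+(L-\mu)D(q,p).$$
Cancelling $Lf(x^+)$ from the two ends leaves (4). ∎

**Theorem 3.2** (Maddison, Paulin, Teh, and Doucet [9]). *Let $x_0\in X$. Then all iterates of (1) lie in $X$, and for all $n\ge1$ and $q\in Q$,*
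$$k(\nabla f(x_n))-k(q)\le\frac{\mu\,D_{f^*}(q,\nabla f(x_0))}{\big(1+\frac{\mu}{L-\mu}\big)^n-1}\le\frac{L-\mu}{n}\,D_{f^*}(q,\nabla f(x_0)).\tag{7}$$
*For $\mu=0$ or $\mu=L$, the middle term is understood as its limit. If $f$ is minimized at $x_\star$, then $\nabla f(x_n)\to0$ and $x_n\to x_\star$.*

**Remark 1.** The $-1$ in (7) is missing from display (26) in our copy of [9], although it appears in the proof there, in (29). It is needed. Without it, the case $\mu=0$ would assert convergence in one step, which fails for $f=k=\frac12\|\cdot\|^2$ and $L=2$.

*Proof of Theorem 3.2.* By Lemma 3.1, every $x_i$ lies in $X$, and $k(p_i)$ is nonincreasing, where $p_i=\nabla f(x_i)$. Fix $n$ and $q$, and set
$$\rho=1-\mu/L,\qquad\delta=k(p_n)-k(q),\qquad d_i=L\,D(q,p_i).$$
For $i<n$ we have $\delta\le k(p_{i+1})-k(q)$, so (4) gives $d_{i+1}\le\rho d_i-\delta$. Hence $0\le d_n\le\rho^nd_0-(1+\rho+\dots+\rho^{n-1})\delta$, and
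$$\delta\le\frac{\rho^nd_0}{1+\rho+\dots+\rho^{n-1}}\le\frac{\rho\,d_0}{n}.$$
The last step holds because each term of the denominator is at least $\rho^{n-1}$. Summing the geometric series gives (7) for $0<\mu<L$. The middle term above is continuous in $\rho\in[0,1]$, so it also equals the stated limits at $\mu=0$ and $\mu=L$.

Suppose that $f$ is minimized at $x_\star$. Lemma 2.1, applied to $f$ and to $k$, gives $0\in Q$, $\nabla f^*(0)=x_\star$, and $\nabla k^*(0)=0$. By (7) with $q=0$, we have $k(p_n)\to k(0)=-k^*(0)$. For any $u\in\mathbb R^d$ and $t>0$, the inequality $\langle tu,p_n\rangle\le k(p_n)+k^*(tu)$ therefore gives
$$\limsup_{n\to\infty}\,\langle u,p_n\rangle\le\frac{k^*(tu)-k^*(0)}{t}.$$
The right side tends to $\langle\nabla k^*(0),u\rangle=0$ as $t\downarrow0$. Since $u$ is arbitrary, $p_n\to0$. By (F1), $x_n=\nabla f^*(p_n)\to x_\star$. ∎

The same argument gives two further conclusions.

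**Remark 2.** Inequality (6) shows that
$$x_i+\tfrac1L\operatorname{dom} k^*\subseteq\operatorname{dom} f\qquad\text{for all }i\ge1.\tag{8}$$
If $\operatorname{dom} k^*$ contains the open ball of radius $r$ about $0$, then every $x_i$ with $i\ge1$ is at distance at least $r/L$ from the boundary of $\operatorname{dom} f$. This margin does not depend on $x_0$, and it holds whether or not $f$ has a minimizer.

**Remark 3.** The proof also applies under [10, Assumption 3.1], which drops the strict convexity of $f$. Take $Q=\nabla f(X)\subseteq\operatorname{int}(\operatorname{dom} k)$, and read $D(q,\nabla f(x))$ as the right side of (2), a function of $q$ and $x$. For $q=\nabla f(y)$ this equals $D_f(x,y)$, so (3) with $\mu=0$ is the inequality assumed there.

The formula for $\psi(p)-\psi(q)$ still holds, by substituting the definition of $x^+$. The supremum formula (F2) holds over this $Q$, because $Q$ contains the relative interior of $\operatorname{dom} f^*$ [11, Corollary 26.4.1]. The proof that minimizers are interior did not use strict convexity. We thus obtain feasibility, (7), and, if $f$ has a minimizer, $\nabla f(x_n)\to0$. Only the final deduction $x_n\to x_\star$ used the strict convexity of $f$ in an essential way.

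## 4 A barrier function example

The margin (8) is sharp, even when none of $f,f^*,k,k^*$ is finite everywhere. For $c\le1$, let
$$f(x)=cx-\log x\quad(x>0),\qquad k(p)=-p-\log(1-p)\quad(p<1),$$
with value $\infty$ elsewhere. Both functions are Legendre, and $k$ is minimized at $0$. On $Q=(-\infty,c)$,
$$0\le k''(p)=(1-p)^{-2}\le(c-p)^{-2}=(f^*)''(p),$$
so (3) holds with $\mu=0$ and $L=1$.

The conjugate $k^*(u)=u-\log(1+u)$ has domain $(-1,\infty)$. Hence (8) says that $x_i\ge1$ for all $i\ge1$. Direct computation gives
$$x_{i+1}=1+\frac{(1-c)x_i^2}{1+(1-c)x_i},$$
so $x_1\to1$ as $x_0\downarrow0$.
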